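# Local Restarts in Distributed Asynchronous Minimax Policy Iteration: Polylogarithmic Dependence on the Horizon

Claude

*Autonomous unpublished manuscript*

## Abstract

Bertsekas has given a distributed asynchronous policy iteration algorithm for abstract minimax problems, which converges under a sup-norm contraction assumption. If the modulus is $\alpha$, the algorithm may need order $1/(1-\alpha)$ policy improvements to halve its error, even with two states and unlimited policy evaluation. We reduce this dependence exponentially while keeping the state-by-state form of the method. Each state of the minimizer is repeatedly restarted from a value that it computes from its own past values, and messages carry a restart counter. The new algorithm converges under the same assumption, for arbitrary state spaces, orders of operations, and delays. If the minimizer has $n$ states, the error bound is halved every $O\big(n^{48}(2+\log_2\frac1{1-\alpha})^{5\log_2n}\big)$ rounds. Monotonicity is not required. All states follow one deterministic rule, and each stores a few real numbers and $O(1+\log\frac1{1-\alpha})$ bits. By contrast, the recent fast methods for sup-norm contractions pool information from all states. When the states are numbered and compute exactly, a second local rule achieves a bound polynomial in $n$ and $\log\frac1{1-\alpha}$.

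## 1. Introduction

In this paper we ask how fast a distributed policy iteration (PI) algorithm can solve a sequential minimax problem when each state acts only on the results of its own Bellman updates. We start from the algorithm of Bertsekas [Ber21], which builds on Bertsekas and Yu [BeY12] to overcome the cycling of the Pollatschek and Avi-Itzhak method [PoA69]. The main result of [Ber21], its Prop. 4.1, asserts convergence for every order of the players' policy evaluations and improvements, without a rate. In Section 2 we show that the algorithm can be as slow as value iteration, and we review the alternatives. We describe our algorithm in Section 3, analyze it in Section 4, and give a polynomial variant in Section 5.

We use the abstract dynamic programming (DP) model of [Ber21]. The minimizer has a state space $X_1$ and the maximizer has a state space $X_2$, taken to be disjoint. Each state $x$ has a nonempty control set $U(x)$. Given real-valued mappings $H_1,H_2$, and bounded functions $J_i$ on $X_i$, define

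$$(T_1J_2)(x)=\inf_{u\in U(x)}H_1(x,u,J_2),\quad x\in X_1,$$

$$(T_2J_1)(x)=\sup_{u\in U(x)}H_2(x,u,J_1),\quad x\in X_2.$$

We write $\|\cdot\|$ for the sup-norm. The weighted norms of [Ber21] reduce to this case when each state divides its values by its own weight. As in [Ber21], the optima are taken to be attained whenever an algorithm calls for them.

> **Assumption 1.1: (Contraction)** The operators $T_1,T_2$ map bounded functions to bounded functions. There is an $\alpha\in(0,1)$ such that for $i=1,2$, all $x\in X_i$, $u\in U(x)$, and all bounded $J,J'$,
> $$|H_i(x,u,J)-H_i(x,u,J')|\le\alpha\|J-J'\|.$$

This is the contraction condition of [Ber21], written one state at a time. It makes $T_1$ and $T_2$ contractions of modulus $\alpha$, so Bellman's equation
$$J_1^*=T_1J_2^*,\qquad J_2^*=T_2J_1^*$$
has a unique bounded solution. We call $1/(1-\alpha)$ the *horizon*.

**Example 1.1 (Markov Games).** Take a simultaneous-move game with a finite state set $X_1$, payoffs $a_{ij}(x)$, transition probabilities $q_{xy}(i,j)$, and discount factor $\alpha^2$. Following [Ber21], let $X_2$ consist of the pairs $(x,u)$, where $u$ is a mixed action of the minimizer, and set
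$$H_1(x,u,J_2)=\alpha J_2(x,u),$$
$$H_2\big((x,u),j,J_1\big)=\sum_iu_i\Big(a_{ij}(x)+\alpha\sum_yq_{xy}(i,j)J_1(y)\Big).$$
Then $J_1^*/\alpha$ is the value of the game. Here $X_2$ is infinite, and for this reason we will state our bounds in terms of $X_1$ alone.

### Local Rules and the Main Results

Our algorithm adds one operation to those of [Ber21], a *restart*, which overwrites the values held at a state. A restart rule is *local* if the new value at a state depends only on earlier values at that same state and on parameters fixed in advance. In particular, it may not use a norm, sum, median, or stopping test that involves other states.

We measure time in *rounds*. Informally, a round is a period in which every state has an opportunity to be updated and every communication link delivers a message. Proposition 4.1 shows that our algorithm converges under Assumption 1.1 alone. It also shows that if $|X_1|=n\ge2$, an initial error $R$ is reduced to $\epsilon\le R/2$ within
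$$n^{O(1)}\Big(2+\log_2\frac1{1-\alpha}\Big)^{5\log_2n}\log\frac R\epsilon \tag{1.1}$$
rounds. Proposition 5.1 replaces the factor in front of $\log(R/\epsilon)$ by a polynomial in $n$ and $\log\frac1{1-\alpha}$, with a local rule that is more demanding to implement.

## 2. Relations to Earlier Algorithms

### The Algorithm of Bertsekas

Each state $x\in X_i$ holds two numbers $V_i(x),J_i(x)$ and a control $\pi(x)$. The players see each other through the functions
$$W_1=\min[V_1,J_1],\qquad W_2=\max[V_2,J_2].$$

> **Operations at a State $x\in X_i$**
>
> Let $\hat W$ be the available copy of the other player's function $W$.
>
> (a) **Policy evaluation:** Set $J_i(x)=H_i(x,\pi(x),\hat W)$.
>
> (b) **Policy improvement:** Set $V_i(x)=J_i(x)=(T_i\hat W)(x)$, and let $\pi(x)$ be a control that attains this value.

Proposition 4.1 of [Ber21] states that $V_i,J_i\to J_i^*$ if each player performs both operations infinitely often, on all of its states and with current information.

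To examine the rate, consider the problem with one state and one control for each player, and
$$H_1=\alpha J_2,\qquad H_2=\alpha J_1. \tag{2.1}$$
Its solution is $J_1^*=J_2^*=0$.

> **Proposition 2.1: (Slow Convergence)** Apply the algorithm of [Ber21] to problem (2.1), with all values initially equal to 1. For any order of operations, $V_2\ge\alpha^{2k}$ after $k$ policy improvements of the maximizer.

**Proof:** We show by induction that $V_2\ge\alpha^{2k}$ and $V_1,J_1\ge\alpha^{2k+1}$. An operation of the minimizer writes $\alpha W_2\ge\alpha V_2$. An evaluation of the maximizer changes none of these three numbers. An improvement of the maximizer writes $\alpha W_1\ge\alpha^{2k+2}$. **Q.E.D.**

A cleverer use of the same information does not help, unless the states also learn something about each other's progress.

> **Proposition 2.2: (Need for Timing Information)** Consider a deterministic scheme for two states with one control each. When state $i$ is activated, it is told only the current value of $H_i$, and it then revises a private memory and its value $W_i$. Suppose that the scheme converges from every initial memory and value when $H_1,H_2$ are constants. Then for problem (2.1), with $W_1=W_2=1$ initially, the states can be activated in alternating finite runs so that $W_2\ge\alpha^{4k}$ after $k$ runs of each.

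**Proof:** Throughout one of its runs, state 1 is told the same number $c=\alpha W_2>0$. It therefore behaves as it would for $H_1\equiv c$, and $W_1$ would tend to $c$ in an endless run. End the run after an activation that gives $W_1\ge\alpha c=\alpha^2W_2$. Treat state 2 in the same way. **Q.E.D.**

### Other PI and Value Iteration Methods

Rates for asynchronous PI in Markov games have been studied by Brahma et al. [BBD22]. Other convergent modifications of [PoA69] are due to Winnicki and Srikant [WiS23] and to Badger, Huang, and Petrik [BHP25]. The worst-case guarantee of the latter matches that of value iteration. The bound of Hansen, Miltersen, and Zwick [HMZ13] for strategy iteration is at least linear in the horizon.

Momentum methods operate state by state, but their acceleration guarantees require reversibility or spectral conditions [GoG23], [AGQ22]. We know of no earlier state-by-state method that halves the error in a number of rounds sublinear in the horizon under Assumption 1.1, even with a constant that depends on $n$.

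### Centralized Methods for Sup-Norm Contractions

Much more is known when a single processor sees all coordinates. Chen, Li, and Yannakakis [CLY25] showed that a number of queries polynomial in $n$ and the logarithm of the accuracy suffices, with exponential computation between queries.

Soleymani and Farina [SoF26] obtained the running time $\big(\log\frac1{(1-\alpha)\epsilon}\big)^{O(\log^2n)}$. They apply boosting to labels that are constructed from a median over all coordinates, a global residual test, and solutions of lower-dimensional problems. OpenAI [Ope26a] concurrently gave quasipolynomial algorithms for games with monotone operators.

OpenAI then gave a polynomial algorithm for all sup-norm contractions [Ope26b], for which we follow the account of Fearnley [Fea26]. Each of its trial points minimizes a convex function that couples all coordinates and is built from the earlier answers.

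Our bound (1.1) improves on [SoF26], since its exponent is $O(\log n)$ and it is linear in $\log(1/\epsilon)$. We do not improve the running time of [Ope26b]. Our advance over that work is that polylogarithmic dependence on the horizon is achieved by a local rule, with very little memory, and from the schedule-dependent outputs of asynchronous PI.

## 3. A PI Algorithm with Local Restarts

Partition each of $X_1,X_2$ into finitely many nonempty blocks, with one processor for each block. Certain pairs of processors of opposite players are *neighbors*. This relation is symmetric, and the mappings $H_i$ at the states of a processor depend only on values in the blocks of its neighbors.

Each processor has a counter, initially 0, and is in *phase $k$* while the counter equals $k$. It is *ready* once each of its states has undergone a policy improvement in the current phase. The initial controls are arbitrary, and the initial functions $V_i^0,J_i^0$ are bounded.

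> **Distributed PI Algorithm with Restarts**
>
> The algorithm is a sequence of events, each occurring at one processor.
>
> (a) **Send:** A message to a neighbor contains the sender's final $W$-values from its previous phase, if there was one, and its current $W$-values. Each part is tagged with its phase. A processor of the maximizer omits its current values until it is ready.
>
> (b) **Receive:** If part of the message is tagged with the receiver's current phase, that part is stored as the copy of the sender's values.
>
> (c) **Evaluate or improve:** One of the operations of Section 2 is applied to a subset of the block, using the stored copies. The event is skipped if the copy from some neighbor is missing.
>
> (d) **Restart:** The event is skipped unless the processor is ready. Otherwise the processor discards its copies and passes from its phase $k$ to phase $k+1$. If it belongs to the minimizer, each of its states records $Z_k(x)=W_1(x)$ and then sets $V_1(x)=J_1(x)=Y_{k+1}(x)$, where $Y_{k+1}(x)$ is given by the rule below.

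Messages may be delayed, reordered, or lost. A *round* is a finite stretch of consecutive events in which:

- every state is included in an improvement event;
- every processor has a restart event;
- every processor sends to each neighbor a message that is received within the stretch.

Skipped events count for this purpose.

> **Assumption 3.1: (Continued Operation)** The event sequence is a concatenation of infinitely many rounds.

The lengths of the rounds need not be bounded, and there is no condition on policy evaluations. In the setting of [Ber21], Prop. 4.1, there are two blocks and no delays. Assumption 3.1 then holds if a restart is attempted after each improvement.

### The Restart Rule

The rule has as parameters integers $n,\ell\ge1$ and a number $R>0$. We set
$$d=\big\lfloor\log_{4/3}n^2\big\rfloor .$$
We describe the rule as a program that submits *queries* and receives *answers*, both of which are functions on $X_1$. Each query will be answered by one phase of PI.

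All operations on functions are pointwise, and $\operatorname{sgn}(0)=1$. A *weight function* assigns a positive number $m(x,\sigma)$ to each $x\in X_1$ and $\sigma\in\{-1,1\}$. For a function $s:X_1\to\{-1,1\}$, define
$$m[s;a,b](x,\sigma)=\begin{cases}a\,m(x,\sigma)&\text{if }\sigma=s(x),\\ b\,m(x,\sigma)&\text{otherwise.}\end{cases}$$

The program runs in stages, each with a *radius* $r$. It uses the following procedure, whose arguments are a function $y$, a width $w>0$, a weight function $m$, and an integer $j\ge0$. The procedure returns a sign for each state.

> **Direction Procedure $D(y,w,m,j)$**
>
> If $j=0$, return $\operatorname{sgn}\big(m(\cdot,-1)-m(\cdot,1)\big)$.
>
> If $j\ge1$ and $w\le2^{-\ell}r/256$, submit the query $y$, receive the answer $z$, and return $\operatorname{sgn}(z-y)$.
>
> Otherwise let $w'=w/64$ and perform three steps.
>
> (1) Set $y_0=y$. For $i=0,\ldots,767$, set
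> $$m_i=m\big[\operatorname{sgn}(y_i-y);\tfrac43,1\big],\qquad y_{i+1}=y_i+\tfrac{w'}2D(y_i,w',m_i,j-1).$$
>
> (2) Set $\bar y=y_{768}$, and
> $$\bar s=D(\bar y,w/2,m,j),\qquad v=\operatorname{sgn}(\bar y-y+3w\bar s).$$
>
> (3) Set $m'=m[v;\tfrac23,2]$ and $y'_0=y$. For $i=0,\ldots,127$, set
> $$y'_{i+1}=y'_i+\tfrac{w'}2D(y'_i,w',m',j-1).$$
> Return $\operatorname{sgn}(y'_{128}-y)$.

> **Restart Rule**
>
> Start with $y=Z_0$. In stage $t=0,1,\ldots$, let $r=2^{-t}R$ and repeat 256 times
> $$y\leftarrow y+\frac r{512}\,D\Big(y,\frac r{256},\frac1n,d+1\Big), \tag{3.1}$$
> where $1/n$ denotes the constant weight function.
>
> Let $q_1,q_2,\ldots$ be the successive queries. If $q_k$ belongs to a stage of radius $r$, then $Y_k(x)$ is the point nearest to $q_k(x)$ in the interval
> $$\big[Z_{k-1}(x)-6r,\ Z_{k-1}(x)+6r\big]. \tag{3.2}$$
> The answer to $q_k$ is $Z_k$.

### Discussion of the Algorithm

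The sequence of calls and queries does not depend on the answers, and every operation is pointwise. Each state can therefore run its own scalar copy of the program. Thus *$Y_k(x)$ is a function of $Z_0(x),\ldots,Z_{k-1}(x)$ alone, and it is the same function for every $x$.*

The recursion has depth at most $\ell+1$. For each pending call, a state stores its place in the procedure, the sign $v(x)$, and its displacement from $y(x)$. In units of $w/128$, this displacement is an integer of magnitude at most 768. The arguments of all pending calls can be recovered from these data. So, apart from the parameters and counters, a state needs a constant number of reals and $O(\ell)$ bits.

The idea of the procedure is as follows. One contraction step reveals the direction of $J_1^*$ only at states whose error is almost maximal, and the procedure widens this set of states. Step (1) either lowers the error substantially or gathers most of the weight close to the maximal error. In the second case, a single call of half the width finds the right direction for most of the weight. Step (3) then corrects the remaining states.

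Several ingredients come from earlier work:

- Widening a set of extremal coordinates by recursion on a width and a weight budget, with reweighting as in boosting [FrS97], is the approach of [SoF26]; see also [Ope26a].
- Weights on signed coordinates, and reading directions from a better point, appear in [Ope26b].
- The pattern of one expensive call between two groups of cheaper calls comes from Parys's algorithm for parity games; see [LPS22].
- The counters form a loose version of Awerbuch's local synchronizer [Awe85]. They may force a processor to wait for its neighbors, but Prop. 2.2 shows why some such device is needed.

The main new element is step (1). Its displacement-dependent weights keep the error from drifting upward, with no global test and no monotonicity.

## 4. Convergence and Rate Analysis

Our main result is the following.

> **Proposition 4.1: (Convergence and Rate)** Let Assumptions 1.1 and 3.1 hold.
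>
> (a) For arbitrary $X_1,X_2$ and any parameters $n,\ell,R$, the functions $V_i$ and $J_i$ converge to $J_i^*$ in sup-norm, $i=1,2$.
>
> (b) Suppose in addition that
> $$|X_1|\le n,\qquad 2^{-\ell}\le1-\alpha,\qquad \max\big\{\|V_1^0-J_1^*\|,\|J_1^0-J_1^*\|\big\}\le R,$$
> and let
> $$K=256\cdot896^{\,d}\binom{\ell+d}{d}\le256\,n^{48}(\ell+1)^{5\log_2n}. \tag{4.1}$$
> Then for every integer $t\ge0$, at all times after the first $5(tK+2)$ rounds,
> $$\|V_i-J_i^*\|\le6\cdot2^{-t}R,\qquad \|J_i-J_i^*\|\le6\cdot2^{-t}R,\qquad i=1,2.$$

The choice $\ell=\lceil\log_2\frac1{1-\alpha}\rceil$ gives the bound (1.1). Also, for $\eta\in(0,1]$, the binomial theorem gives
$$\binom{\ell+d}d\le2^{\eta\ell}(1-2^{-\eta})^{-d}.$$
Hence, for each fixed $\eta$, $K$ is at most a polynomial in $n$ times $(1-\alpha)^{-\eta}$.

We first show that a phase contracts the error, whatever the schedule. We then analyze the direction procedure for arbitrary answers with this property. Throughout, we write $h=J_1^*$.

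### Analysis of a Phase

> **Lemma 4.1:** After $5k$ rounds, all counters are at least $k$.

**Proof:** While a processor is in phase $k$, none of its neighbors can leave phase $k+1$, since this requires values from it with tag $k+1$.

Suppose that all counters are at least $k$, and consider the next five rounds. A processor of the maximizer that stays in phase $k$ has all its neighbors in phase $k$ or $k+1$. It therefore receives values with tag $k$ from all of them in the first round. Hence each processor of the maximizer is ready in phase $k$, or has left that phase, by the end of the second round. It has left the phase by the end of the third.

In the third round, every message sent to a processor of the minimizer that is still in phase $k$ contains values with tag $k$. If this processor stays in phase $k$, it has all its copies by the end of the third round and is ready by the end of the fourth. It then restarts by the end of the fifth. **Q.E.D.**

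In particular, $Y_k$ and $Z_k$ are defined on all of $X_1$, although their components are produced at different times. Let
$$E_0=\max\big\{\|V_1^0-h\|,\|J_1^0-h\|\big\},\qquad E_k=\|Y_k-h\|,\quad k\ge1.$$

> **Lemma 4.2:** For every $k\ge0$:
>
> (a) $\|Z_k-h\|\le\alpha E_k$.
>
> (b) Once all counters exceed $k$, both $\|V_i-J_i^*\|$ and $\|J_i-J_i^*\|$ are at most $3\sup_{k'\ge k}E_{k'}$, for $i=1,2$.

**Proof:** (a) We show by induction over events that every value sent with tag $k$ is within $E_k$ of the corresponding component of $(J_1^*,J_2^*)$.

Suppose that this has held so far. Consider an operation in phase $k$ at $x\in X_i$. Extend its data $\hat W$ by the solution's values outside the neighboring blocks, which does not affect the result. Then $(T_i\hat W)(x)$ is within $\alpha E_k$ of $J_i^*(x)$.

For $x\in X_1$, the inequalities
$$|V_1(x)-h(x)|\le E_k,\qquad J_1(x)\ge h(x)-E_k \tag{4.2}$$
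hold when phase $k$ begins. An improvement establishes both with $\alpha E_k$ in place of $E_k$. An evaluation leaves $V_1(x)$ unchanged and writes
$$J_1(x)=H_1(x,\pi(x),\hat W)\ge(T_1\hat W)(x)\ge h(x)-\alpha E_k.$$
So Eq. (4.2) holds throughout the phase, and it holds with $\alpha E_k$ from the first improvement at $x$ onward. Since $W_1=\min[V_1,J_1]$, the same bounds apply to $|W_1(x)-h(x)|$.

For $x\in X_2$, the symmetric argument gives $|W_2(x)-J_2^*(x)|\le\alpha E_k$ from the first improvement at $x$ in phase $k$ onward. No earlier value at $x$ is sent with tag $k$. This completes the induction. Part (a) follows because only ready processors restart.

(b) Let $\bar E=\sup_{k'\ge k}E_{k'}$. Each state was improved in phase $k$, so its current values were written at that improvement or later. A value written by a restart or an improvement has error at most $\bar E$.

A value written by an evaluation is $H_i(x,\pi(x),\hat W)$, where $\pi(x)$ was obtained by an improvement with some data $W'$. Both $\hat W$ and $W'$ have error at most $\bar E$. Therefore
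$$|H_i(x,\pi(x),\hat W)-J_i^*(x)|\le\alpha\|\hat W-W'\|+|(T_iW')(x)-J_i^*(x)|\le3\bar E.$$
**Q.E.D.**

### Analysis of the Direction Procedure

In this subsection $X_1$ is finite. For a function $y$ on $X_1$ and a pair $(x,\sigma)\in X_1\times\{-1,1\}$, let
$$e_y(x,\sigma)=\sigma\big(h(x)-y(x)\big),\qquad E(y)=\max_{x,\sigma}e_y(x,\sigma)=\|y-h\|.$$
We will repeatedly use the identity
$$\sigma\big(y'(x)-y(x)\big)=e_y(x,\sigma)-e_{y'}(x,\sigma). \tag{4.3}$$
The *layer* of width $w>0$ at $y$ is
$$\Lambda(y,w)=\big\{(x,\sigma)\mid e_y(x,\sigma)>E(y)-w\big\}.$$
A sign function $s$ is *correct* on a set of pairs if $s(x)=\sigma$ for every $(x,\sigma)$ in the set. We write $m(A)$ for the total weight of a set $A$ of pairs.

> **Lemma 4.3:**
>
> (a) If $\|y'-y\|\le a$, then $|E(y')-E(y)|\le a$ and $\Lambda(y',w)\subset\Lambda(y,w+2a)$.
>
> (b) If $s$ is correct on $\Lambda(y,w)$ and $y'=y+\frac w2s$, then $E(y')=E(y)-\frac w2$, and $\Lambda(y,b)\subset\Lambda(y',b)$ for every $b>0$.
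>
> (c) If $E(y')\le E(y)-w$, then $\operatorname{sgn}(y'-y)$ is correct on $\Lambda(y,w)$.

**Proof:** (a) Each $e_y(x,\sigma)$ changes by at most $a$, and so does their maximum.

(b) On $\Lambda(y,w)$, which contains a maximizing pair, we have $e_{y'}=e_y-w/2$. Elsewhere $e_{y'}\le e_y+w/2\le E(y)-w/2$. This gives the value of $E(y')$. The inclusion follows because $e_{y'}\ge e_y-w/2$ at every pair.

(c) On $\Lambda(y,w)$ we have $e_y>E(y)-w\ge e_{y'}$, so the left side of Eq. (4.3) is positive. **Q.E.D.**

Fix the radius $r$. We say that a call $D(y,w,m,j)$ is *admissible* if
$$E(y)\ge r/4+31w, \tag{4.4}$$
$$m\big(\Lambda(y,31w)\big)\le1, \tag{4.5}$$
$$m(x,1)\,m(x,-1)>(3/4)^j\qquad\text{for all }x\in X_1. \tag{4.6}$$
The algorithm never tests these conditions, and an admissible call may make subcalls that are not admissible.

> **Proposition 4.2: (Correct Directions)** Let $2^{-\ell}\le1-\alpha$. Consider an admissible call $D(y,w,m,j)$, during which every query $q$ receives an answer $z$ with $E(z)\le\alpha E(q)$. Then the returned sign function is correct on $\Lambda(y,w)$.

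**Proof:** Suppose first that $j=0$. For $(x,\sigma)\in\Lambda(y,w)$, Eq. (4.5) gives $m(x,\sigma)\le1$, and Eq. (4.6) then gives $m(x,-\sigma)>1$. The call returns the sign of smaller weight, which is $\sigma$.

Suppose next that $j\ge1$ and $w\le2^{-\ell}r/256$. By Eq. (4.4),
$$E(z)\le\alpha E(y)\le E(y)-(1-\alpha)r/4\le E(y)-w,$$
and Lemma 4.3(c) applies.

For the remaining case we use induction over the recursion, so that every admissible subcall returns correct signs. Write $\Lambda=\Lambda(y,31w)$.

Each immediate subcall has a point $\tilde y$ with $\|\tilde y-y\|\le768\,w'/2=6w$, and a width $\tilde w\le w/2$. By Lemma 4.3(a),
$$E(\tilde y)\ge r/4+25w\ge r/4+31\tilde w,$$
$$\Lambda(\tilde y,31\tilde w)\subset\Lambda\big(y,\tfrac{31}2w+12w\big)\subset\Lambda. \tag{4.7}$$
The reweightings in steps (1) and (3) both multiply $m(x,1)m(x,-1)$ by $4/3$. Thus all immediate subcalls satisfy Eqs. (4.4) and (4.6), and only Eq. (4.5) is in question. The subcall of step (2) keeps the weights $m$, so it is admissible by Eq. (4.7).

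*The error in step (1).* We claim that
$$E(y_i)\le E(y)+32w'=E(y)+w/2,\qquad i=0,\ldots,768. \tag{4.8}$$
This holds for $i=0$. If $E(y_i)\le E(y)+31w'$, it holds for $i+1$ because the step has length $w'/2$.

If instead $E(y_i)>E(y)+31w'$, every pair $(x,\sigma)\in\Lambda(y_i,31w')$ satisfies
$$e_{y_i}(x,\sigma)>E(y)\ge e_y(x,\sigma).$$
By Eq. (4.3), $\sigma\ne\operatorname{sgn}(y_i(x)-y(x))$. Hence $m_i=m$ on this layer, and the subcall is admissible by Eq. (4.7). Lemma 4.3(b) gives $E(y_{i+1})<E(y_i)$, which proves the claim.

*The signs $v$ of step (2).* Let $B$ be the set of pairs $(x,\sigma)\in\Lambda(y,5w/2)$ with $v(x)\ne\sigma$. We claim that
$$m(B)\le1/4. \tag{4.9}$$
By Eq. (4.3), every pair in $\Lambda(y,5w/2)$ satisfies
$$\sigma\big(\bar y(x)-y(x)\big)>E(y)-E(\bar y)-5w/2. \tag{4.10}$$

If all subcalls of step (1) are admissible, Lemma 4.3(b) gives $E(\bar y)=E(y)-6w$. The left side of Eq. (4.10) then exceeds $3w$, so $v(x)=\sigma$ whatever the value of $\bar s(x)$. In this case $B$ is empty.

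Otherwise, let $i$ be the index of the last subcall of step (1) that is not admissible, and let $\Gamma=\Lambda(y_i,31w')$. Then $m_i(\Gamma)>1$, so $m(\Gamma)>3/4$. By Lemma 4.3(a),
$$\Gamma\subset\Lambda(y_{i+1},32w')=\Lambda(y_{i+1},w/2).$$
All later subcalls of step (1) are admissible, so repeated use of Lemma 4.3(b) gives $\Gamma\subset\Lambda(\bar y,w/2)$. Therefore $\bar s$ is correct on $\Gamma$.

For $(x,\sigma)\in\Gamma\cap\Lambda(y,5w/2)$, Eqs. (4.8) and (4.10) now yield
$$\sigma\big(\bar y(x)-y(x)+3w\bar s(x)\big)>-w/2-5w/2+3w=0,$$
so that $v(x)=\sigma$. Thus $B$ and $\Gamma$ are disjoint subsets of $\Lambda$. Since $m(\Lambda)\le1$, Eq. (4.9) follows.

*Step (3).* By Eq. (4.9),
$$m'\big(\Lambda(y,5w/2)\big)=\tfrac23\,m\big(\Lambda(y,5w/2)\big)+\tfrac43\,m(B)\le1.$$
Each $y'_i$ is within $128\,w'/2=w$ of $y$, so
$$\Lambda(y'_i,31w')\subset\Lambda(y,31w'+2w)\subset\Lambda(y,5w/2).$$
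Hence all subcalls of step (3) are admissible. Lemma 4.3(b) gives $E(y'_{128})=E(y)-w$, and Lemma 4.3(c) completes the proof. **Q.E.D.**

> **Lemma 4.4:** Whatever the answers, all queries made during a call $D(y,w,m,j)$ are within $12w$ of $y$. Each stage makes at least one and at most $K$ queries.

**Proof:** An immediate subcall has its point within $6w$ of $y$ and has width at most $w/2$. The first assertion follows by induction, since $6w+12(w/2)=12w$.

Let $N(\lambda,j)$ be the number of queries made by a call of width $2^{\lambda-\ell}r/256$. We have $N(\lambda,0)=0$, and $N(\lambda,j)=1$ for $\lambda\le0$, $j\ge1$. In all other cases,
$$N(\lambda,j)=N(\lambda-1,j)+896\,N(\lambda-6,j-1).$$
In particular $N(\lambda,1)=1$. Induction and Pascal's identity give
$$1\le N(\lambda,j+1)\le896^{\,j}\binom{\lambda+j}{j},\qquad \lambda,j\ge0.$$
A stage makes $256\,N(\ell,d+1)\le K$ queries. **Q.E.D.**

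Lemma 4.4 does not use the finiteness of $X_1$. The inequality in Eq. (4.1) follows from $2\log_{4/3}896<48$, $d\le5\log_2n$, and $\binom{\ell+d}d\le(\ell+1)^d$.

### Proof of Proposition 4.1

(a) Let $r_k$ be the radius of the stage that contains $q_k$. By Lemma 4.4, $r_k\to0$. Equation (3.2) and Lemma 4.2(a) give
$$E_k\le\alpha E_{k-1}+6r_k.$$
Hence all $E_k$ are finite and $E_k\to0$. The result follows from Lemmas 4.1 and 4.2(b).

(b) Consider one update (3.1), and suppose that its queries are answered as in Prop. 4.2.

If $E(y)\ge3r/8$, the call is admissible. Indeed, Eq. (4.4) holds because $r/4+31r/256<3r/8$. All pairs in $\Lambda(y,31r/256)$ have $e_y>0$, so this layer has at most one pair for each state, and its weight is at most $|X_1|/n\le1$. Finally, $n^{-2}>(3/4)^{d+1}$ by the choice of $d$. By Prop. 4.2 and Lemma 4.3(b), the update lowers $E(y)$ by $r/512$.

If $E(y)<3r/8$, the error after the update is below $r/2$. In both cases the new error is at most
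$$\max\big\{E(y)-r/512,\ r/2\big\}.$$
So, as long as the answers are as in Prop. 4.2, a stage that begins with $E(y)\le r$ keeps $E(y)\le r$ and ends with $E(y)\le r/2$. The first stage begins with $E(Z_0)\le R$.

We now show by induction on $k\ge1$ that
$$Y_k=q_k,\qquad E_k\le2r_k. \tag{4.11}$$
Suppose that this holds for all earlier queries. By Lemma 4.2(a), they were answered as in Prop. 4.2. The update (3.1) that contains $q_k$ therefore began with $E(y)\le r_k$, and Lemma 4.4 gives
$$E(q_k)\le r_k+12r_k/256\le2r_k.$$
Also $E(Z_{k-1})\le E_{k-1}\le4r_k$, because $r_{k-1}\le2r_k$ for $k\ge2$, and $E_0\le R=r_1$. Thus $q_k(x)$ lies in the interval (3.2) for every $x$, and Eq. (4.11) follows.

For $k\ge tK+1$ we have $r_k\le2^{-t}R$, so $E_k\le2\cdot2^{-t}R$. After $5(tK+2)$ rounds all counters exceed $tK+1$, by Lemma 4.1. Lemma 4.2(b) now gives the stated bound. **Q.E.D.**

## 5. A Local Rule with a Polynomial Bound

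The rule of Section 3 treats all states alike and accepts any answer that contracts the error. We now show that a local rule can achieve a polynomial bound if these two features, and the small memory, are given up.

The states will use their restart values as signals in order to simulate the algorithm of [Ope26b]. Signaling through play is a familiar idea in the study of uncoupled game dynamics; see Hart and Mansour [HaM10]. The difficulty here is that the available channels are unknown and may work in only one direction.

Let $X_1=\{1,\ldots,n\}$, and let each state know its own number. For $k\ge1$, let the processors of the minimizer always send $Y_k$ as their values with tag $k$. Lemmas 4.1 and 4.2 remain valid. The data of each processor are now constant during a phase, so an evaluation that follows an improvement changes nothing. With exact arithmetic we obtain
$$Z_k=T_1T_2Y_k.$$

> **Proposition 5.1: (Polynomial Rate)** In this setting, under the assumptions of Prop. 4.1(b), there is a deterministic local restart rule for which the conclusion of Prop. 4.1(b) holds with $K$ polynomial in $n$ and $\ell$. Each state performs polynomially many arithmetic operations per phase.

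We use the following result of OpenAI [Ope26b], in the form given in [Fea26], Sections 2 and 3.

> **Hidden Vector Theorem.** Let $g\in\{1,\ldots,M\}^a$ be an unknown vector with even coordinates. An oracle answers each $p\in\{1,\ldots,M\}^a$ with a vector of signs. Whenever $|p_i-g_i|=\|p-g\|$, the $i$th sign is $+$ if $p_i\le g_i$ and $-$ otherwise. The remaining signs are arbitrary. There is a deterministic algorithm that finds $g$ with time and number of queries polynomial in $a$ and $\log M$.

> **Lemma 5.1:** Let $G$ map a cube of side $2r$ in $\mathbb R^a$ into itself, with sup-norm contraction modulus $\alpha\le1-2^{-\ell}$. Let $\eta=2^{-\ell}r/2$. A point $p$ with $\|G(p)-p\|\le\eta$ can be found deterministically in time polynomial in $a$ and $\ell$, with queries that return two bits for each $i$: the sign of $G_i(p)-p_i$, and whether $|G_i(p)-p_i|\le\eta$.

**Proof:** Use a grid on the cube with spacing $\gamma=2^{-\ell}\eta/8$, so that $\log M=O(\ell)$. Some grid point $g$ with even indices is within $\gamma$ of the fixed point $p^*$. Run the hidden vector algorithm on the signs of $G(p)-p$, and stop if a query has $\|G(p)-p\|\le\eta$.

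At any other query, $\|p-p^*\|>\eta/2$, so $(1-\alpha)\|p-p^*\|>4\gamma$. A coordinate that maximizes $|p_i-g_i|$ then satisfies
$$|p_i-p_i^*|\ge\|p-p^*\|-2\gamma>\alpha\|p-p^*\|+2\gamma\ge|G_i(p)-p_i^*|+2\gamma.$$
Hence $G_i(p)-p_i$, $p_i^*-p_i$, and $g_i-p_i$ have the same strict sign, and the answer is valid for $g$. If we never stop early, the algorithm finds $g$, and $\|G(g)-g\|\le2\gamma\le\eta$. **Q.E.D.**

**Proof of Proposition 5.1:** We construct a stage with a fixed polynomial number of phases. It starts from $y$ with $\|y-h\|\le r$, uses restart points in the cube $Q=\{p\mid\|p-y\|\le r\}$, and ends with a point within $r/2$ of $h$. All its restart points then have error at most $2r$, and the last paragraph of the proof of Prop. 4.1 applies.

Let $F$ be $T_1T_2$ followed by coordinatewise projection on $Q$. This is a contraction of $Q$ with modulus $\alpha$ and fixed point $h$. In a phase with restart point $p$, state $i$ learns $F_i(p)$.

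*Channels.* A *record* consists of an index $u$ and two past phases of the stage whose restart points $p,p'$ agree outside coordinate $u$. The index and the phase numbers are fixed by a timetable known to all states. The record defines an arc $u\to i$ for each $i\ne u$ with $F_i(p)\ne F_i(p')$. Each state knows its incoming arcs.

To send one bit along these arcs, every $i\ne u$ restarts at $p_i$, while $u$ restarts at $p_u$ or $p'_u$ according to the bit. One pass through all records thus sends a bit along every arc. By relaying $n$ times, messages of polynomial length reach all descendants of their senders. This takes polynomially many phases, provided that there are polynomially many records.

*Epochs.* The stage consists of $n^2$ epochs and starts with no records. Let $\mathcal G$ be the graph of arcs at the start of an epoch.

The states first relay their lists of incoming arcs. Each state thereby learns the subgraph on its ancestors, among which we count the state itself. In particular, it learns its strongly connected component. The epoch has $n^2$ time slots, indexed by $\{1,\ldots,n\}^2$ in lexicographic order. A component takes the slot given by its number of ancestors and its least member. Distinct components get distinct slots, and every arc between components goes from an earlier slot to a later one.

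The epoch maintains a point $c$, initially $y$, of which state $i$ stores $c_i$. In the slot of a component $A$, its members jointly run the algorithm of Lemma 5.1. They apply it to the coordinates of $F$ in $A$, with the other coordinates fixed at their values in $c$. After each query they relay their two bits, so that all members simulate the same computation. Every slot is padded to a fixed timetable.

The slot ends with $n+1$ phases, with restart points $c^0=c,c^1,\ldots,c^n$. If $u\in A$, the point $c^u$ is obtained from $c^{u-1}$ by substituting the newly computed value of coordinate $u$. Otherwise $c^u=c^{u-1}$. Then $c$ is replaced by $c^n$. Each pair $c^{u-1},c^u$ becomes a record with index $u$, for use in later epochs. In an unused slot we take $A=\emptyset$. There are at most $n^5$ records in all, so the stage has polynomial length.

*Correctness.* Suppose that an epoch creates no new arc, and let $i$ belong to a component $A$. At the end of the slot of $A$ we have $|F_i(c)-c_i|\le\eta$. Later slots do not change $c_i$. They do not change $F_i(c)$ either, since a change would produce an arc into $i$ from a later slot, and $\mathcal G$ has no such arc. The epoch therefore ends with $\|F(c)-c\|\le\eta$, so
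$$\|c-h\|\le\eta/(1-\alpha)\le r/2.$$

The successive points $c$ of an epoch, and the arcs that it creates, are determined by $\mathcal G$. Hence, once an epoch creates no new arc, all later epochs end at the same point. At most $n(n-1)<n^2$ epochs create a new arc. The last epoch therefore ends within $r/2$ of $h$. **Q.E.D.**

## 6. Conclusions and Extensions

We have shown that local restarts and phase counters reduce the horizon dependence of distributed asynchronous minimax PI from linear to polylogarithmic. Convergence is retained for general state spaces and nonmonotone mappings, and the rate does not depend on the size of the maximizer's state space.

Some dependence on $n$ is unavoidable. Consider a chain of states with one processor each, in which the first state has the constant value $1$ or $-1$, and each later state has $\alpha$ times the value of its predecessor. If messages advance one link per round, the state at distance $k$ cannot distinguish $\alpha^k$ from $-\alpha^k$ before round $k$.

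Our constants and the exponent 48 have not been optimized, and the bounds improve on value iteration only for horizons that are very long relative to $n$. We also allow policy evaluations without deriving any speedup from them.

The main question left open is whether one rule can combine the polynomial bound of Prop. 5.1 with the small memory and schedule tolerance of the rule in Section 3. Since Prop. 4.2 requires only that each answer contract the distance to a common point, that rule can also be applied to other asynchronous iterations with a uniform fixed point, such as those of [BeY12].
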